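\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand{\A}{\mathcal{A}}
\newtheorem*{maintheorem}{Main theorem}

\title{A graph-free proof that peptides of maximal predicted bioactivity can be found in linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To design peptides with a learned predictor, one must locate its best-scoring sequences among exponentially many. Gigu\`ere et al.\ showed that, for predictors built on the Generic String kernel with substrings of length at most $k$, a best peptide of length $l$ over an alphabet $\A$ can be found in $\mathcal O((l-k+1)|\A|^{k+1})$ steps. Their proof is a reduction to longest paths in a weighted De Bruijn graph.

We prove the theorem with one cancellation identity and one exchange argument. The predictor already assigns a value to unfinished peptides, and these values suffice to prune exhaustive search by Viterbi's survivor rule. No reduction is needed, and the bound obtained is smaller by a factor $|\A|$. The same identity gives the $K$ best peptides and the mean and variance of a combinatorial library.
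\end{abstract}

\section{Introduction}

There are far more peptides of a given length than a laboratory can assay. A predictor trained on a few assays makes each test cheap, but it does not make the candidates fewer: there are $20^{15}$ peptides of fifteen residues. Some structure of the predictor must be used if its maximum is to be found with certainty.

For the Generic String (GS) kernel, this was achieved by \citet{source}. They build a layered De Bruijn graph whose paths spell peptides, weight its edges so that path lengths equal predictions, and compute a longest path. Later work moved on to normalized kernels and to branch and bound \citep{preimage14,preimage15}, with the longest path table serving to compute bounds. In a different application, \citet[Section 5.1]{boyd} maximize a sum of position-dependent $k$-mer weights using a smaller graph, whose vertices carry $(k-1)$-mers. Such sums can also be maximized by eliminating one variable at a time \citep{bertele}. Each of these routes first converts the predictor into a system of local weights and then solves the converted problem.

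The idea closest to ours comes from decoding. Among partial paths that reach the same state of a trellis, only the best needs to survive \citep{viterbi,forney}. \citet{karp} studied the monotonicity property behind this kind of argument for general sequential decision processes. The survivor rule and its justification by exchange are classical, and we claim neither.

Our contribution is the observation that a GS predictor needs no conversion. It is defined on strings of every length, and the survivor rule is valid for its own values on prefixes. This yields a proof, given in full in Section~\ref{sec:best}, that cites no result and deals only with strings and their predictions. We then derive the two companion algorithms of \citet{source} from the same identity. Finally, we show that the search uses the least possible number of comparisons.

\section{Approach}

\subsection{The Generic String kernel}

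Let $\A$ be a finite alphabet with $|\A|\ge2$, and let $\lambda$ be the empty string. Each letter $a$ has a vector of properties $\psi(a)\in\mathbb R^d$. For a string $s$, let $\psi(s)$ be the concatenation of the vectors of its letters. The GS kernel \citep{gs} with parameters $k\ge1$, $\sigma_p$ and $\sigma_c$ is
\begin{equation}\label{eq:gs}
\begin{split}
GS(x,x')=\sum_{p=1}^{k}\sum_{i=0}^{|x|-p}\sum_{j=0}^{|x'|-p}
&\exp\Big(-\frac{(i-j)^2}{2\sigma_p^2}\Big)\\
\times&\exp\Big(-\frac{\|\psi(x_{i+1}\cdots x_{i+p})-\psi(x'_{j+1}\cdots x'_{j+p})\|^2}{2\sigma_c^2}\Big).
\end{split}
\end{equation}
The subscripts of $\sigma_p$ and $\sigma_c$ are labels, not indices. Empty sums are zero, so the formula applies to strings of any length.

\subsection{The learned predictor}

Fix a target protein. The predictors considered by \citet{source} then take the form
\begin{equation}\label{eq:h}
h(x)=\sum_{q=1}^m\beta_q\,GS(x,x^{(q)}),
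\end{equation}
where $x^{(1)},\dots,x^{(m)}$ are the training peptides and the $\beta_q$ are real numbers of either sign. A multi-target predictor depends on the target only through the $\beta_q$, so it is included.

By a \emph{term} of $h(x)$ we mean a summand, indexed by $(q,p,i,j)$, obtained by inserting \eqref{eq:gs} into \eqref{eq:h}. A term depends on $x$ only through \emph{its substring} $x_{i+1}\cdots x_{i+p}$, which has at most $k$ letters.

\subsection{The search problem}

Given $l\ge k$, we must maximize $h$ over $\A^l$. Put $n=l-k+1$.

We count steps as \citet{source} do. The parameter $k$ is a constant, and arithmetic has unit cost. Their bound counts edges, so it charges one step for an edge weight, which is the sum of the terms whose substring starts at a given position. We charge one step for an \emph{increment} $h(xa)-h(x)$ with $a\in\A$, which is the sum of the terms whose substring ends at a given position. The former has one term for each triple $(q,p,j)$ and the latter has at most one. Charging for individual terms would therefore multiply both bounds by the same factor.

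\begin{maintheorem}
For every predictor of the form \eqref{eq:h}, a peptide that maximizes $h$ over $\A^l$ can be found in $\mathcal O(n|\A|^k)$ steps.
\end{maintheorem}

This contains the original result, whose bound is $\mathcal O(n|\A|^{k+1})$.

\section{Methods}

\subsection{Finding a best peptide}\label{sec:best}

The \emph{tail} of a string is its last $k-1$ letters, or the whole string if it is shorter. If $x$ and $x'$ have the same length and the same tail, then
\begin{equation}\label{eq:cancel}
h(xz)-h(x)=h(x'z)-h(x')\qquad\text{for every string }z.
\end{equation}
Indeed, each side is the sum of the terms whose substring ends inside $z$. Such a substring has at most $k$ letters, so it reaches back no further than the common tail.

Now start from $S=\{\lambda\}$, perform $l$ rounds of the following two operations, and return a member of $S$ with the largest value of $h$.
\begin{quote}
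\emph{Extend.} Replace each $x\in S$ by the strings $xa$, $a\in\A$.

\emph{Prune.} Among the members of $S$ that share a tail, keep just one with the largest value of $h$.
\end{quote}

Call a peptide of length $l$ \emph{alive} if it has a prefix in $S$. At first every peptide is alive, and extending kills none. If pruning kills $xz$ by dropping $x$ in favour of $x'$, then $x'z$ stays alive, and $h(x'z)\ge h(xz)$ by \eqref{eq:cancel}. So some maximizer is always alive. At the end the living peptides are the members of $S$, and a maximizer is returned.

Since one string is kept per tail, round $i$ creates at most $|\A|^{\min(i,k)}$ strings. The total is less than $(n+1)|\A|^k$. Store each string as a pointer to its parent, its last letter, its tail and its value. It then costs one increment, and at most one comparison with the best string so far for its tail, held in an array indexed by tails. The running time is $\mathcal O(n|\A|^k)$, which proves the theorem. \qed

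\medskip
Pseudo-code appears in the supplementary material.

\subsection{Ranking the best peptides}

For $1\le K\le|\A|^l$, the $K$ best peptides can be listed in order in $\mathcal O(Kn|\A|^k)$ steps, with ties broken arbitrarily. As in list Viterbi decoding \citep{seshadri}, keep the $K$ best strings for each tail, or all of them if there are fewer. Return the $K$ best members of the final set.

If a pruning kills $xz$, it keeps $K$ strings $x'$ with the tail of $x$ and with $h(x')\ge h(x)$. By \eqref{eq:cancel}, the $K$ peptides $x'z$ that stay alive are all at least as good as $xz$. Hence the $K$ largest values among living peptides, counted with multiplicity, never change, and the output is correct.

Fewer than $K(n+1)|\A|^k$ strings are created. The $K$ largest of $N$ numbers can be selected in $\mathcal O(N)$ steps \citep{blum}, so all selections fit within the bound. Sorting and writing the output take $\mathcal O(K\log K+Kl)$ steps. This also fits, because $l$ and $\log_2K$ are both at most $nk\log_2|\A|\le n|\A|^k$.

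For comparison, \citet{source} adapt the method of \citet{yen} and call their longest path routine $n+1$ times per peptide listed. For large $K$, the more elaborate algorithm of \citet{eppstein} is faster than either method.

\subsection{Mean and variance of a library}

A synthesis protocol draws the letter in position $i$ independently from a distribution $\mathcal P_i$. A prefix $x$ then has probability $P(x)=\prod_{i\le|x|}\mathcal P_i(x_i)$. To obtain the mean and variance of $h$, we merge the strings that share a tail instead of choosing among them.

At length $i$, store for each tail $s$ the sums $M_r=\sum P(x)h(x)^r$ for $r=0,1,2$, taken over all $x\in\A^i$ with tail $s$. At length $0$ the only triple is $(1,0,0)$. For a letter $a$, Equation~\eqref{eq:cancel} shows that $\delta=h(xa)-h(x)$ is the same for all these $x$. Their extensions by $a$ therefore contribute
\[
\mathcal P_{i+1}(a)\,\big(M_0,\ \ M_1+\delta M_0,\ \ M_2+2\delta M_1+\delta^2M_0\big)
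\]
to the triple of the tail of $sa$ at length $i+1$. This is the update of \citet[Algorithm 3]{source}, applied to tails. At length $l$ the triples add up to $(1,\mathbb E[h],\mathbb E[h^2])$. There are fewer than $(n+1)|\A|^k$ updates, so the mean and variance cost $\mathcal O(n|\A|^k)$ steps.

\section{Results and Discussion}

\subsection{Comparison with earlier proofs}

The original proof has four stages:
\begin{enumerate}
\item construct the layered graph and match its paths with peptides;
\item define edge weights, with a second weight function for the last $k-1$ positions, and check that they add up to $h$ along every path;
\item order the graph topologically and invoke dynamic programming for longest paths;
\item recover the peptide from the resulting table.
\end{enumerate}
The graph of \citet{boyd} already saves the factor $|\A|$, but applying it to a GS predictor takes the same four stages. Variable elimination avoids the graph. It still requires the local weights, an induction through modified objective functions, and a back-substitution.

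In Section~\ref{sec:best}, Equation~\eqref{eq:cancel} replaces the first two stages. Terms common to $h(xz)$ and $h(x)$ cancel, so nothing has to be distributed among windows and neither end of the peptide needs a correction. The exchange of $xz$ for $x'z$ replaces the last two stages. It needs no recurrence for optimal values and no description of the strings that survive. Parent pointers serve only to avoid copying strings.

The computation performed is still Viterbi's, with $h$ itself as the path metric. What has been simplified is the proof, by removing the reduction to that algorithm.

The correctness argument also uses less about $h$. It needs only that $h(x')\ge h(x)$ implies $h(x'z)\ge h(xz)$ when $x$ and $x'$ have the same length and tail, which is monotonicity in the sense of \citet{karp}. The search thus remains correct for a black box that reports an unknown strictly increasing function of $h$, or that only says which of two strings scores higher. In those settings no edge weights are available.

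\subsection{Number of comparisons}

This subsection is not needed for the main theorem. It shows that the shorter proof leads to no wasted comparisons.

The first $k-1$ rounds discard nothing. Each of the other $n$ rounds reduces $|\A|^k$ strings to $|\A|^{k-1}$, and the final choice reduces $|\A|^{k-1}$ strings to one. Every comparison discards one string, so the number of comparisons is
\[
C=n\big(|\A|^k-|\A|^{k-1}\big)+|\A|^{k-1}-1,
\]
in agreement with the trellis count of \citet{mceliece}. For $|\A|=20$, $l=15$ and $k=3$ this is $99{,}199$, against $1{,}928{,}000$ tests in the original algorithm.

Fix $0<\sigma_p,\sigma_c<\infty$ and an encoding $\psi$ that is injective on letters. Consider a deterministic algorithm that learns about $h$ only through the signs of differences $h(x)-h(x')$, for strings of its choice. \emph{If it maximizes every predictor \eqref{eq:h} over $\A^l$, then it makes at least $C$ comparisons in the worst case.} The proof is a standard dimension count; lower bounds for optimization by linear comparisons go back at least to \citet{moravek}.

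The predictors form a vector space $H$. Suppose that the algorithm makes $c$ comparisons on $h=0$. The predictors $g$ for which all these comparisons are ties form a subspace of codimension at most $c$. For such a $g$, the algorithm returns the same peptide on $g$ and on $-g$, so $g$ is constant on $\A^l$. The restriction of $H$ to $\A^l$ therefore has dimension at most $c+1$. It contains the columns of the Gram matrix $G=(GS(x,x'))_{x,x'\in\A^l}$, so it suffices to show that $G$ has rank at least $C+1$.

Let $\Phi$ have a row for each $x\in\A^l$ and a column for each pair $(i,s)$ with $1\le|s|\le k$ and $0\le i\le l-|s|$. Its entry is $1$ if $x_{i+1}\cdots x_{i+|s|}=s$, and $0$ otherwise. Equation~\eqref{eq:gs} reads $G=\Phi B\Phi^{\top}$. Here $B$ is block diagonal, and its block for a given length $|s|$ is the Gaussian matrix $(e^{-\|u-v\|^2/2})_{u,v}$ of the distinct points $(i/\sigma_p,\psi(s)/\sigma_c)$. The Gaussian matrix of distinct points is positive definite \citep[Theorem 2.18]{scholkopf}. Hence $G$ and $\Phi$ have the same rank.

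Fix a letter $a_0$. Take the columns with $|s|=k$ for which either $i=0$ or $s$ does not end in $a_0$. There are $|\A|^k+(n-1)(|\A|^k-|\A|^{k-1})=C+1$ of them. In a nontrivial linear combination of these columns, choose $(i,s)$ with nonzero coefficient and $i$ maximal, and choose $x$ with $x_{i+1}\cdots x_{i+k}=s$. If $i=0$, the value of the combination at $x$ is that coefficient. If $i>0$, replacing $x_{i+k}$ by $a_0$ subtracts exactly that coefficient from the value. In both cases the combination is nonzero. The columns are thus independent, and $c\ge C$. \qed

\section{Conclusion and Outlook}

A GS predictor orders two prefixes of equal length and equal tail as it orders their completions by any common suffix. This fact is enough to prove that a best peptide can be found in time linear in its length, and the identity behind it also gives ranked lists and library statistics.

Section~3 never uses the Gaussian form of the terms. Its arguments apply to any sum of position-dependent scores of substrings of length at most $k$, including the limiting cases of the GS kernel in which $\sigma_p$ or $\sigma_c$ is $0$ or $\infty$. Like the original theorem, they do not cover normalized kernels. The factor $GS(x,x)^{-1/2}$ couples distant positions, and Equation~\eqref{eq:cancel} need not hold.

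\begin{thebibliography}{99}

\bibitem[Bertel\`e and Brioschi(1972)]{bertele}
U.~Bertel\`e and F.~Brioschi (1972). \emph{Nonserial Dynamic Programming}. Academic Press.

\bibitem[Blum et~al.(1973)]{blum}
M.~Blum, R.~W. Floyd, V.~Pratt, R.~L. Rivest and R.~E. Tarjan (1973). Time bounds for selection. \emph{J. Comput. System Sci.} 7, 448--461.

\bibitem[Boyd et~al.(2021)]{boyd}
N.~Boyd, S.~Woodhouse and K.~Mir (2021). Sequencing by emergence: modeling and estimation. arXiv:2103.10477.

\bibitem[Eppstein(1998)]{eppstein}
D.~Eppstein (1998). Finding the $k$ shortest paths. \emph{SIAM J. Comput.} 28, 652--673.

\bibitem[Forney(1973)]{forney}
G.~D. Forney (1973). The Viterbi algorithm. \emph{Proc. IEEE} 61, 268--278.

\bibitem[Gigu\`ere et~al.(2013a)]{source}
S.~Gigu\`ere, F.~Laviolette, M.~Marchand, D.~Tremblay, S.~Moineau, \'E.~Biron and J.~Corbeil (2013a). Improved design and screening of high bioactivity peptides for drug discovery. arXiv:1311.3573.

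\bibitem[Gigu\`ere et~al.(2013b)]{gs}
S.~Gigu\`ere, M.~Marchand, F.~Laviolette, A.~Drouin and J.~Corbeil (2013b). Learning a peptide-protein binding affinity predictor with kernel ridge regression. \emph{BMC Bioinformatics} 14, 82.

\bibitem[Gigu\`ere et~al.(2014)]{preimage14}
S.~Gigu\`ere, A.~Rolland, F.~Laviolette and M.~Marchand (2014). On the string kernel pre-image problem with applications in drug discovery. arXiv:1412.1463.

\bibitem[Gigu\`ere et~al.(2015)]{preimage15}
S.~Gigu\`ere, A.~Rolland, F.~Laviolette and M.~Marchand (2015). Algorithms for the hard pre-image problem of string kernels and the general problem of string prediction. \emph{Proc. ICML}, PMLR 37, 2021--2029.

\bibitem[Karp and Held(1967)]{karp}
R.~M. Karp and M.~Held (1967). Finite-state processes and dynamic programming. \emph{SIAM J. Appl. Math.} 15, 693--718.

\bibitem[McEliece(1996)]{mceliece}
R.~J. McEliece (1996). On the BCJR trellis for linear block codes. \emph{IEEE Trans. Inform. Theory} 42, 1072--1092.

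\bibitem[Mor\'avek(1969)]{moravek}
J.~Mor\'avek (1969). On the complexity of discrete programming problems. \emph{Aplikace matematiky} 14, 442--474.

\bibitem[Sch\"olkopf and Smola(2002)]{scholkopf}
B.~Sch\"olkopf and A.~J. Smola (2002). \emph{Learning with Kernels}. MIT Press.

\bibitem[Seshadri and Sundberg(1994)]{seshadri}
N.~Seshadri and C.-E.~W. Sundberg (1994). List Viterbi decoding algorithms with applications. \emph{IEEE Trans. Commun.} 42, 313--323.

\bibitem[Viterbi(1967)]{viterbi}
A.~J. Viterbi (1967). Error bounds for convolutional codes and an asymptotically optimum decoding algorithm. \emph{IEEE Trans. Inform. Theory} 13, 260--269.

\bibitem[Yen(1971)]{yen}
J.~Y. Yen (1971). Finding the $K$ shortest loopless paths in a network. \emph{Management Science} 17, 712--716.

\end{thebibliography}

\section{Supplementary material}

\subsection{Algorithm for a best peptide}

Strings are stored as in Section~\ref{sec:best}. The value $h(xa)$ is the stored value $h(x)$ plus one increment, computed from the round number, the tail of $x$ and the letter $a$.

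\begin{algorithm}[H]
\caption{Maximize $h$ over $\A^l$}
\begin{algorithmic}
\State $S\gets\{\lambda\}$
\For{$i=1,\dots,l$}
  \State $T\gets$ empty array indexed by the tails of strings of length $i$
  \ForAll{$x\in S$ and $a\in\A$}
    \State $s\gets$ tail of $xa$
    \If{$T[s]$ is unset or $h(xa)>h(T[s])$}
      \State $T[s]\gets xa$
    \EndIf
  \EndFor
  \State $S\gets$ the entries of $T$
\EndFor
\State \Return a member of $S$ with the largest value of $h$
\end{algorithmic}
\end{algorithm}

\end{document}
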